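# A ∗-spectral theorem and a ∗-Gauss quadrature for positive definite non-autonomous linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ∗-Lanczos algorithm reduces a time-dependent matrix to tridiagonal form with respect to the ∗-product. We ask when the matrix can be reduced to diagonal form, so that its time-ordered exponential is determined by ordinary exponentials. Let $A(t)$ be Hermitian, measurable, bounded and uniformly positive definite on a compact interval. We prove that it always has a complete system of ∗-eigenvectors, whose ∗-eigenvalues are selections of its instantaneous eigenvalues. A Gelfand-type formula for ∗-moments is necessary and sufficient for a kernel, cancellable on both sides, to diagonalize it with the ordered eigenvalues. The formula holds for continuous matrices with constant multiplicities, and for analytic ones whose crossings are two-level, transversal and coupled. Analytic matrices of this class are always ∗-diagonalizable near each time, and globally if their size is two. Smooth ones need not be. Finally, if $A$ is smooth and the ordinary Lanczos algorithm does not break down at any fixed time, the ∗-Lanczos algorithm is a Gauss quadrature whose nodes are ∗-similar to the instantaneous Ritz values.

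## 1 Introduction

Let $A(t)$ be an $N\times N$ matrix depending on a time $t\in I=[a,b]$, and let $z\in\mathbb C$ be a coupling constant. The time-ordered exponential of $zA$ is the solution of
$$\partial_tU_z(t,s)=zA(t)U_z(t,s),\qquad U_z(s,s)=\mathrm{Id}.\tag{1.1}$$
For Hermitian $A$, the value $z=-i$ describes a driven quantum system. If the eigenvectors of $A(t)$ are constant, (1.1) splits into $N$ scalar equations. If they move, diagonalizing $A(t)$ at each time leaves the equations coupled.

The ∗-product, $(f*g)(t,s)=\int f(t,\tau)g(\tau,s)\,d\tau$, turns (1.1) into a problem of linear algebra. Write $\Theta=\Theta(t-s)$ for the Heaviside function, $\delta=\delta(t-s)$ for the unit, and $\mathsf A=A(t)\Theta$. Then [3]
$$U_z\Theta=\Theta*R_*(z\mathsf A),\qquad R_*(\mathsf X):=\sum_{m\ge0}\mathsf X^{*m}.\tag{1.2}$$
Giscard and Pozza [1, 2] tridiagonalize $\mathsf A$ with their ∗-Lanczos algorithm. An entry of the resolvent then becomes a continued fraction, each level of which is a Volterra equation.

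For constant matrices, tridiagonal form is a step towards eigenvalues and Gauss quadrature. We take the corresponding step for the ∗-product. We look for a kernel $\mathsf V$ such that
$$\mathsf A*\mathsf V=\mathsf V*\mathsf M,\qquad \mathsf M=\operatorname{diag}\big(\mu_1(t),\dots,\mu_N(t)\big)\Theta.\tag{1.3}$$
This gives $R_*(z\mathsf A)*\mathsf V=\mathsf V*R_*(z\mathsf M)$ for all $z$ at once, and the diagonal resolvent is explicit:
$$R_*(z\mu\Theta)=\delta+z\mu(t)\,e^{z\int_s^t\mu}\,\Theta.\tag{1.4}$$

Throughout the paper, $A$ is measurable and Hermitian, with
$$c_0\,\mathrm{Id}\le A(t)\le c_1\,\mathrm{Id},\qquad 0<c_0\le c_1<\infty.\tag{1.5}$$
Its eigenvalues are $\lambda_1(t)\ge\dots\ge\lambda_N(t)$. Adding $c\,\mathrm{Id}$ to $A$ only multiplies $U_z$ by $e^{zc(t-s)}$, so every bounded Hermitian system can be brought to this form. Our statements then concern the shifted matrix.

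We show that (1.3) always has a solution that determines $U_z$. We characterize when there is a solution that can be cancelled on both sides and has $\mu_j=\lambda_j$. This can happen when $A$ is nowhere differentiable, and when its eigenvalues cross. Cancellability is weaker than invertibility, and Example 5.2 shows that the weaker notion is needed at a crossing.

### 1.1 Existing diagonalizations: Scope and limits

The closest result in the ∗-product literature is due to Pozza [4]. From the analytic eigenvectors of a Hermitian $A(t)$ he obtains solutions of $\mathsf A*q=\lambda\Theta*q$, with the eigenvalue on the left. To reach (1.3) he assumes that $q$ and $\lambda\Theta$ commute. For invertible $A(t)$, this forces the eigenvectors to be constant.

Under other names the problem is older. For $N=1$ it is the reduction of a kernel to canonical form by Volterra and Pérès [5]. For systems, equations of the same kind are solved by the transformation operators of Malamud [6] and Lunyov and Malamud [7], and by the backstepping kernels of Hu, Vazquez, Di Meglio and Krstic [8]. These works start from a system written in its eigenbasis, which requires absolutely continuous eigenvectors. They also require any two eigenvalues to be identical or uniformly separated. Theorem 4.1 below adapts their method of characteristics. Our main theorem needs neither hypothesis.

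The theory of Jordan models [9, 10] relates dissipative Volterra operators to sums of integration operators without assuming regularity. Its intertwining operators need not be causal, so they do not give ∗-kernels.

The idea of reading growth rates as a valuation comes from Katzarkov, Noll, Pandit and Simpson [11]. Using Euclidean buildings (see [12]), they show for holomorphic systems that a path with separated growth rates maps into a single apartment. Their space is an ultrafilter limit that records exponents. We use the endpoint of a support as the valuation, which produces actual kernels and allows measurable coefficients. For $N=2$, the growth of ∗-moments is also related to recovering the length of a path from its signature [13, 14].

### 1.2 Eigenvalues and Gauss quadrature: Background

Suppose that $A$ is constant. Its $k$th additive compound $A^{[k]}$ is defined by $\wedge^ke^{zA}=e^{zA^{[k]}}$. The eigenvalues of $A^{[k]}$ are the sums of $k$ eigenvalues of $A$ with distinct indices, so Gelfand's formula gives
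$$\lim_{m\to\infty}\big\|(A^{[k]})^m\big\|^{1/m}=\lambda_1+\dots+\lambda_k=:\Lambda_k.\tag{1.6}$$

Let $v$ be a unit vector with $v,Av,\dots,A^{n-1}v$ independent. Then $n$ steps of the Lanczos algorithm give a Jacobi matrix with distinct eigenvalues $\theta_1>\dots>\theta_n>0$, the Ritz values. There are positive weights $w_j$ such that
$$v^HA^mv=\sum_{j=1}^nw_j\theta_j^m,\qquad m=0,\dots,2n-1.\tag{1.7}$$
This Gauss rule is the only $n$-node rule with that degree of exactness [15]. We shall obtain time-dependent counterparts of both formulas.

### 1.3 Outline

Section 2 states and proves the main result, Theorem 2.2. Section 3 verifies its criterion for several classes of matrices and treats crossings. Section 4 derives the ∗-Gauss quadrature, and Section 5 gives examples. Section 6 lists what remains open, and Section 7 concludes.

## 2 The ∗-Spectral Theorem

### 2.1 ∗-eigenvalues and ∗-bases

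A *kernel* is a bounded measurable function on $I^2$ that vanishes for $t<s$. Identities between kernels hold almost everywhere. On each subinterval $J$ of positive length, a kernel defines an integral operator on $L^2(J)$, and the ∗-product is composition of operators.

**Definition 2.1.** Let $\mu$ be a positive measurable function with $\mu$ and $1/\mu$ bounded. A $\mathbb C^N$-valued kernel $\mathsf v$ is a *∗-eigenvector* with *∗-eigenvalue* $\mu$ if
$$\mathsf A*\mathsf v=\mathsf v*\mu\Theta$$
and there is no subinterval $J$ such that $\mathsf v$ vanishes on $J^2$.

A matrix $\mathsf V$ of $N$ ∗-eigenvectors is *complete* if it has dense range on $L^2(I;\mathbb C^N)$. It is a *∗-basis* if it is injective with dense range on $L^2(J;\mathbb C^N)$ for every $J$. We call $\mathsf A$ *∗-diagonalizable* if it has a ∗-basis.

Completeness means that $\mathsf X*\mathsf V=0$ implies $\mathsf X=0$. A complete system therefore determines $U_z$ through (1.2)–(1.4). A ∗-basis can be cancelled on both sides, on every subinterval.

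For $s\le t$, we measure the growth of the ∗-moments by
$$\rho_k(t,s):=\limsup_{m\to\infty}\Big(m!\,\big\|\big(\Theta*(A^{[k]}\Theta)^{*m}\big)(t,s)\big\|\Big)^{1/m}.\tag{2.1}$$
The counterpart of (1.6) is the *Gelfand condition*
$$\rho_k(b,a)=\int_a^b\Lambda_k(\tau)\,d\tau,\qquad k=1,\dots,N.\tag{G}$$

**Theorem 2.2 (∗-spectral theorem).** *Let $A$ be measurable and Hermitian and satisfy (1.5).*

1. *$\mathsf A$ has a complete system of $N$ ∗-eigenvectors.*
2. *If $\mu$ is a ∗-eigenvalue, then $\mu(t)$ is an eigenvalue of $A(t)$ for almost every $t$. The ∗-eigenvalues of a ∗-basis list the eigenvalues of $A(t)$, with multiplicity, for almost every $t$.*
3. *$\mathsf A$ has a ∗-basis with ∗-eigenvalues $\lambda_1,\dots,\lambda_N$ if and only if (G) holds. In that case every ∗-basis has these ∗-eigenvalues, up to the order of its columns.*

The proof occupies the next two subsections.

### 2.2 Building ∗-eigenvectors from waves

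Let $\mathcal R$ be the ring of Laplace transforms $\hat u(z)=\int u(x)e^{zx}dx$ of compactly supported distributions on $\mathbb R$. Put
$$\nu(\hat u):=\max\operatorname{supp}u,\qquad \nu(0):=-\infty.$$
We use two classical facts.

- **(F1)** The theorem of supports gives $\nu(fg)=\nu(f)+\nu(g)$ [16, Theorem 4.3.3].
- **(F2)** Let $f$ be entire of exponential type with $|f|\le C$ on the imaginary axis. Then $f\in\mathcal R$, $\nu(f)=\limsup_{x\to+\infty}x^{-1}\log|f(x)|$, and $|f(z)|\le Ce^{\nu(f)\operatorname{Re}z}$ for $\operatorname{Re}z>0$. This combines the Phragmén–Lindelöf and Paley–Wiener–Schwartz theorems [17, Theorem 6.2.4], [16, Theorem 7.3.1].

By (F1), $\nu$ extends to the field of fractions $\mathcal K$ of $\mathcal R$, where $\nu(f+g)\le\max(\nu(f),\nu(g))$. For vectors and matrices over $\mathcal K$, let $\nu$ be the maximum over the entries. Then $\nu(XY)\le\nu(X)+\nu(Y)$.

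A square matrix $P$ is *unimodular* if $\nu(P)\le0$ and $\nu(\det P)=0$. By Cramer's rule these matrices form a group, and multiplication by them preserves $\nu$. Gaussian elimination, with a pivot of largest $\nu$ at each step, writes any invertible $X$ as
$$X=Pe^{z\kappa}Q,\qquad \kappa=\operatorname{diag}(\kappa_1,\dots,\kappa_N),\quad \kappa_1\ge\dots\ge\kappa_N,\tag{2.2}$$
with $P,Q$ unimodular. The real numbers $\kappa_j$ are the *exponents* of $X$. They are unique, since $\kappa_1+\dots+\kappa_k=\nu(\wedge^kX)$.

We write $U(t,s)$ for the function $z\mapsto U_z(t,s)$. For $s\le t$, the matrix $\wedge^kU_z(t,s)$ is the time-ordered exponential of $zA^{[k]}$. It is unitary for imaginary $z$ and contractive for $\operatorname{Re}z\le0$. At $z=x>0$ its norm is at least $1$ and at most $\exp(x\int_s^t\Lambda_k)$. Since (2.1) is its exponential type, (F2) gives
$$\rho_k(t,s)=\nu\big(\wedge^kU(t,s)\big)\le\int_s^t\Lambda_k,\qquad \|\wedge^kU_x(t,s)\|\le e^{x\rho_k(t,s)}.\tag{2.3}$$
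Hence $\rho_k$ is subadditive over adjacent intervals, and equality in the first bound passes from an interval to its subintervals.

We also have $\nu(U(t,s)^{-1})\le-c_0(t-s)$. It follows that $\rho_k$ is Lipschitz in both variables. Moreover, for $0\ne f\in\mathcal K^N$ the *front* $L(t):=\nu(U(t,a)f)$ satisfies
$$c_0(t-s)\le L(t)-L(s)\le c_1(t-s).\tag{2.4}$$

A *wave* is a compactly supported $h\in C(I;H^1(\mathbb R;\mathbb C^N))$ satisfying
$$\partial_th+A(t)\partial_xh=0.$$
In terms of Laplace transforms this reads $\hat h(t)=U(t,a)\hat h(a)$. Any compactly supported $H^1$ datum, at any time, determines a wave, and its Sobolev norms are conserved by Plancherel's theorem. The front of $\hat h(a)$ is the right endpoint of the support of $h(t,\cdot)$. Integration by parts gives
$$\frac d{dt}\int_0^\infty|h(t,x)|^2dx=h(t,0)^HA(t)\,h(t,0).\tag{2.5}$$

The next lemma identifies ∗-eigenvalues with speeds of fronts.

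**Lemma 2.3.** *(a) Let $f\in\mathcal K^N$ have $\nu(f)=0$ and front $L$. After multiplying $f$ by a scalar with $\nu=0$, there is a wave $h$ with $\hat h(a)=f$ such that*
$$\mathsf v(t,s)=(\partial_th)(t,L(s))=-A(t)\,(\partial_xh)(t,L(s))\tag{2.6}$$
*is a ∗-eigenvector with ∗-eigenvalue $L'$.*

*(b) Every ∗-eigenvector with ∗-eigenvalue $\mu$ has the form (2.6), for a wave with front $L(t)=\int_a^t\mu$.*

*Proof.* (a) Multiply $f$ by a common denominator, by the transform of a nonzero test function, and by the exponential that restores $\nu(f)=0$. Then $f$ is the transform of a test function. Its wave has bounded $\partial_xh$, so $\mathsf v$ is a kernel. Since $h(t,L(t))=0$,
$$\mathsf A*\mathsf v=A(t)\int_s^t(\partial_th)(\tau,L(s))\,d\tau=A(t)h(t,L(s)),$$
$$\mathsf v*L'\Theta=-A(t)\int_s^t(\partial_xh)(t,L(\tau))L'(\tau)\,d\tau=A(t)h(t,L(s)).$$
If $\mathsf v$ vanished on $[c,c']^2$, then $h(c',x)$ would vanish for $x\ge L(c)$. This contradicts (2.4).

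(b) The eigenvalue equation says that
$$g(t,s):=\int_s^t\mathsf v(\tau,s)\,d\tau=A(t)^{-1}\int_s^t\mathsf v(t,\tau)\mu(\tau)\,d\tau .$$
Extend $g$ by zero for $s>t$. Both its weak partial derivatives are bounded, so it is Lipschitz. Put $h_0(t,L(s))=g(t,s)$, and $h_0=0$ for $x>L(b)$. Then $h_0$ solves the wave equation above on $x>0$, vanishes for $x\ge L(t)$, and satisfies (2.6).

Extend $h_0(b,\cdot)$ to a compactly supported Lipschitz function on $\mathbb R$, and let $h$ be the wave with this final value. By (2.5), the energy of $h-h_0$ on $x>0$ is nondecreasing. It vanishes at $t=b$, so $h=h_0$ for $x\ge0$.

The front of $h$ is thus at most $L$. If it were smaller at some time, it would be smaller nearby by continuity, and $\mathsf v$ would vanish on some $J^2$. ∎

Now let $\mathsf V$ consist of $N$ ∗-eigenvectors, with waves $h_j$ and fronts $L_j$. Put $L=\operatorname{diag}(L_j)$ and
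$$F(t):=\big[\hat h_1(t),\dots,\hat h_N(t)\big]e^{-zL(t)}=U(t,a)F(a)e^{-zL(t)}.$$
Each column of $F(t)$ has $\nu=0$.

**Proposition 2.4.** *If $F(a)$ is unimodular, then $\mathsf V$ is complete. Moreover, $\mathsf V$ is a ∗-basis if and only if $F(t)$ is unimodular for every $t$.*

*Proof.* **Completeness.** Let $y$ be orthogonal to the range of $\mathsf V$. By (2.6), the compactly supported function $x\mapsto\int_Iy^HAh_j(t,x)\,dt$ has zero derivative on $x>0$, so it vanishes there. Thus the row vector
$$Y(z)=\int_Iy(t)^HA(t)U_z(t,a)\,dt$$
satisfies $\nu(YF(a))\le0$, and hence $\nu(Y)\le0$. By (F2), $Y$ is bounded on the right half-plane. It is also bounded on the left half-plane and tends to zero as $z\to-\infty$. Liouville's theorem gives $Y=0$.

We finish with a standard argument on dissipative operators [9]. Give $L^2(I;\mathbb C^N)$ the inner product $\int y^HAu$, and let $\mathcal Vu=\int_a^tAu$. Its adjoint satisfies $(\mathcal V+\mathcal V^\dagger)u=\int_IAu$. Let $\mathcal N$ be the orthogonal complement of all $\mathcal V^mu_0$, with $m\ge0$ and $u_0$ constant. The Taylor coefficients of $Y$ show that $y\in\mathcal N$.

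The space $\mathcal N$ is invariant under $\mathcal V^\dagger$, and $\mathcal V=-\mathcal V^\dagger$ on it. So $\mathcal V|_{\mathcal N}$ is skew-adjoint and quasinilpotent, hence zero. Since $\mathcal V$ is injective, $y=0$.

**Injectivity.** Fix $c>a$. We show that $\mathsf V$ is injective on $[a,c]$ exactly when $F(c)$ is unimodular. Given $\phi\in L^2([a,c];\mathbb C^N)$, consider the wave
$$h(t,x)=\sum_j\int_a^ch_j\big(t,x+L_j(s)\big)\phi_j(s)\,ds .$$
It satisfies $h(a,x)=0$ for $x\ge0$, and $h(t,0)=\int_a^t\mathsf V\phi$ for $t\le c$. By (2.5), $\mathsf V\phi=0$ on $[a,c]$ if and only if $\nu(\hat h(c))\le0$. Now
$$\hat h(c)=F(c)\psi,\qquad \psi_j(z)=\int_a^ce^{z(L_j(c)-L_j(s))}\phi_j(s)\,ds .$$
Here $\psi_j$ is the transform of an arbitrary $L^2$ function on $[0,L_j(c)]$, and $\nu(\psi)>0$ when $\phi\neq0$. If $F(c)$ is unimodular, injectivity follows.

If it is not, then (2.2), or a null vector, gives $\psi\in\mathcal K^N$ with $\nu(F(c)\psi)<\nu(\psi)$. After multiplication by a scalar, $\psi$ is the transform of a test function and
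$$\nu(F(c)\psi)\le0<\nu(\psi)\le\min_jL_j(c).$$
Discard the part of this function on $x<0$. The inequalities persist because $\nu(F(c))\le0$. We obtain $\phi\ne0$ with $\mathsf V\phi=0$.

**Subintervals.** The restriction of $\mathsf V$ to $[c,c']$ comes from the waves $h_j(t,x+L_j(c))$, which have the same matrices $F(t)$. So unimodularity of all $F(t)$ gives a ∗-basis. Conversely, a ∗-basis has $F(t)$ unimodular for $t>a$. This extends to $t=a$, because $\nu(\det F(t))=\nu(\det F(a))+\int_a^t\operatorname{tr}A-\operatorname{tr}L(t)$. ∎

**Corollary 2.5.** *Fix $t_0\in I$. Then $\mathsf A$ is ∗-diagonalizable if and only if there are a matrix $F_0$ over $\mathcal K$ and real diagonal matrices $L(t)$ such that*
$$F(t)=U(t,t_0)F_0e^{-zL(t)}$$
*is unimodular for all $t$. The ∗-eigenvalues are the entries of $L'$, and*
$$U(t,s)=F(t)\,e^{z(L(t)-L(s))}F(s)^{-1}.\tag{2.7}$$

*Proof.* Necessity is Proposition 2.4. For sufficiency, the columns of $F(a)$ have fronts $L_j-L_j(a)$. Apply Lemma 2.3(a) to them, and then Proposition 2.4. ∎

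Formula (2.7) has the shape of an adiabatic approximation, but it is exact.

### 2.3 Diagonalizing through Gaussian elimination

We need one matrix $F_0$ that serves at all times. The next lemma obtains it from a single factorization (2.2). It is a quantitative form of a known property of buildings; see the discussion after [11, Corollary 1.9].

**Lemma 2.6.** *Let $X,Y$ be invertible over $\mathcal K$ with exponents $\alpha,\beta$, and write $YX=Pe^{z\gamma}Q$ as in (2.2). Put*
$$\epsilon=\max_{0\le k\le N}\sum_{i\le k}(\alpha_i+\beta_i-\gamma_i),\qquad Z=XQ^{-1}e^{-z\alpha}.$$
*Then $\nu(Z)\le\epsilon$ and $\nu(Z^{-1})\le(N-1)\epsilon$. In particular, $Z$ is unimodular if $\gamma=\alpha+\beta$.*

*Proof.* Let $x_j$ be the columns of $XQ^{-1}$, and let $y_i$ be the rows of its inverse $e^{-z\gamma}P^{-1}Y$. Then
$$\nu(x_1\wedge\dots\wedge x_j)\le\sum_{i\le j}\alpha_i,\qquad \nu(y_1\wedge\dots\wedge y_{j-1})\le\sum_{i<j}(\beta_i-\gamma_i).$$
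The two families are dual bases, so contracting the first wedge product with the second gives $\pm x_j$. Hence $\nu(x_j)\le\alpha_j+\epsilon$, which is the bound on $Z$. Since $\nu(\det Z)=0$, Cramer's rule bounds $Z^{-1}$. ∎

**Lemma 2.7.** *Let $t$ be an interior Lebesgue point of $A$, and fix $p<q$. As $\eta\downarrow0$, the exponents of $U(t+q\eta,t+p\eta)$ are $(q-p)\eta\lambda_j(t)+o(\eta)$.*

*Proof.* The first bound in (2.3) gives $\rho_k(t+q\eta,t+p\eta)\le(q-p)\eta\Lambda_k(t)+o(\eta)$. On the other hand, $U_{1/\eta}(t+q\eta,t+p\eta)\to e^{(q-p)A(t)}$. The second bound in (2.3), with $x=1/\eta$, gives the opposite inequality. ∎

*Proof of Theorem 2.2.* (1) Apply Lemma 2.3(a) to the columns of the identity matrix, and use Proposition 2.4.

(2) By Lemma 2.3(b), $\mu=L'$ for the front $L$ of some $f$. Let $t$ be an interior Lebesgue point of $A$ at which $L$ is differentiable. Apply Lemma 2.6 to $X=U(t,t-\eta)$ and $Y=U(t+\eta,t)$. By Lemma 2.7, $\epsilon=o(\eta)$.

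Let $r_j$ be the value of $\nu$ on the $j$th entry of $QU(t-\eta,a)f$. Then
$$L\big(t+(m-1)\eta\big)=\max_j\big(r_j+m\eta\lambda_j(t)\big)+o(\eta),\qquad m=0,1,2.$$
For an index $j$ attaining the maximum at $m=1$,
$$L(t)-L(t-\eta)-o(\eta)\le\eta\lambda_j(t)\le L(t+\eta)-L(t)+o(\eta).$$
Along a sequence $\eta\to0$ on which $j$ is constant, we get $L'(t)=\lambda_j(t)$.

For a ∗-basis, (2.7) shows that the exponents of $U(t,s)$ are the numbers $\int_s^t\mu_j$, in some order. Lemma 2.7 then gives the statement on multiplicities.

(3) Assume (G). It holds on all subintervals, so $U(t,s)$ has exponents $\int_s^t\lambda_j$ for $s\le t$. Write $U(b,a)=Pe^{z\gamma}Q$. Lemma 2.6 with $X=U(t,a)$ and $Y=U(b,t)$ shows that
$$U(t,a)\,Q^{-1}\exp\Big(-z\operatorname{diag}\int_a^t\lambda_j\Big)$$
is unimodular for every $t$. Corollary 2.5 gives the ∗-basis. The converse follows from (2.7).

Finally, assume (G) and take any ∗-basis. By (2.7) we may order its columns so that $\int_I\mu_j=\int_I\lambda_j$. Part (2) gives $\mu_1+\dots+\mu_k\le\Lambda_k$ almost everywhere. The two sides have equal integrals, so they coincide for every $k$. ∎

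## 3 Continuity, crossings, and related properties

If $A$ is real-analytic, Rellich's theorem [18, Chapter II, §6] provides analytic eigencurves $\tilde\lambda_j$ and analytic orthonormal eigenvectors $q_j$. We call $t_0$ a *coupled crossing* if exactly one pair of eigencurves $\tilde\lambda_i,\tilde\lambda_j$ meets there, and
$$\tilde\lambda_i'(t_0)\ne\tilde\lambda_j'(t_0),\qquad q_i(t_0)^Hq_j'(t_0)\ne0.$$

**Theorem 3.1.** *Let $A$ be Hermitian and satisfy (1.5). Then (G) holds, and $\mathsf A$ has a ∗-basis with ∗-eigenvalues $\lambda_1,\dots,\lambda_N$, in each of the following cases.*

1. *$A$ is continuous, and each difference $\lambda_k-\lambda_{k+1}$ vanishes either everywhere or nowhere in $(a,b)$.*
2. *$A$ is measurable, real and tridiagonal, and its entries $A_{i,i+1}$ are bounded below by a positive constant.*
3. *$A$ is real-analytic on $I$, and every interior time with a multiple eigenvalue is a coupled crossing.*

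**Theorem 3.2.** *Let $A$ be Hermitian and real-analytic on $I$, and satisfy (1.5). Its crossings may be arbitrary.*

1. *Every time has a neighbourhood in $I$ on which $\mathsf A$ is ∗-diagonalizable.*
2. *If $N=2$, then $\mathsf A$ is ∗-diagonalizable on all of $I$.*

We call $[s,t]$ *$k$-sharp* if $\rho_k(t,s)=\int_s^t\Lambda_k$. Every interval is $N$-sharp, by Liouville's formula. A matrix $X$ with $\nu(X)\le0$ has a reduction $\overline X$ over the residue field $\{\nu\le0\}/\{\nu<0\}$. Reduction respects sums and products, and $\overline X\neq0$ exactly when $\nu(X)=0$.

### 3.1 Matrices without derivatives

**Lemma 3.3.** *Suppose that $A$ is continuous on $[c,c']$, and that the largest eigenvalue of $A^{[k]}$ has constant multiplicity there. Then $[c,c']$ is $k$-sharp.*

*Proof.* The projection $\Pi(t)$ onto the top eigenspace is continuous. Take $\epsilon>0$ with $2\epsilon$ below the distance from $\Lambda_k(t)$ to the other eigenvalues, for all $t$. Put $C=A^{[k]}-(\Lambda_k-\epsilon)\mathrm{Id}$ and $S_0=2\Pi-\mathrm{Id}$. Then $S_0C+CS_0\ge2\epsilon$.

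Choose a smooth Hermitian $S$ so close to $S_0$ that $SC+CS\ge\epsilon$, and that $u_0^HS(c)u_0>0$ for some vector $u_0$. For $u=\wedge^kU_x(t,c)u_0$ and large $x>0$,
$$(u^HSu)'=u^H\big(S'+x(SC+CS)\big)u+2x(\Lambda_k-\epsilon)u^HSu\ \ge\ 2x(\Lambda_k-\epsilon)\,u^HSu .$$
By (2.3), $\rho_k(c',c)\ge\int_c^{c'}(\Lambda_k-\epsilon)$. Let $\epsilon\to0$. ∎

*Proof of Theorem 3.1(1) and (2).* Case (1) follows from Lemma 3.3 on compact subintervals of $(a,b)$, and from the continuity of $\rho_k$.

In case (2), $A^{[k]}$ has nonnegative entries in the basis $e_{i_1}\wedge\dots\wedge e_{i_k}$, $i_1<\dots<i_k$. The entries that move one index by one step are bounded below, and such moves connect all basis vectors. Hence $\wedge^kU_x(t,s)$ is entrywise nonnegative for $x>0$ and $s\le t$. Moreover, the entries of $\wedge^kU_x(s+1/x,s)$ lie between two positive constants independent of $x$.

Let $n_{t,s}(z)$ be the sum of the entries of $\wedge^kU_z(t,s)$. By (F2), $\nu(n_{t,s})=\rho_k(t,s)$. For $r<s<t$, split the evolution at $s$ and at $s+1/x$. This gives
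$$n_{t,r}(x)\ge C\,n_{t,s}(x)\,n_{s,r}(x)$$
for large $x$, with $C>0$ independent of $x$. By (F1) and (F2), $\rho_k$ is superadditive, hence additive. By Lemma 2.7, the Lipschitz function $\rho_k(\cdot,a)$ has derivative $\Lambda_k$ almost everywhere. ∎

### 3.2 Coupled crossings

**Lemma 3.4.** *Let $k<N$ and $t_1<t_2<t_3<t_4$. If $[t_1,t_3]$ and $[t_2,t_4]$ are $k$-sharp and $\int_{t_2}^{t_3}(\lambda_k-\lambda_{k+1})>0$, then $[t_1,t_4]$ is $k$-sharp.*

*Proof.* Put $X_i=\exp\big(-z\int_{t_i}^{t_{i+1}}\Lambda_k\big)\wedge^kU(t_{i+1},t_i)$. By hypothesis, $\overline X_2\overline X_1\ne0$ and $\overline X_3\overline X_2\ne0$.

The two largest eigenvalues of $A^{[k]}$ differ by $\lambda_k-\lambda_{k+1}$. Applying (2.3) to $A^{[k]}$ gives $\nu(\wedge^2X_2)<0$. So $\overline X_2$ has rank one, and therefore $\overline X_3\overline X_2\overline X_1\ne0$. ∎

*Proof of Theorem 3.1(3).* There are finitely many crossings. By Lemma 3.4 and the continuity of $\rho_k$, it suffices to find a $k$-sharp neighbourhood of each interior time $t_0$. Lemma 3.3 provides one if $\lambda_k(t_0)>\lambda_{k+1}(t_0)$.

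Otherwise, take an interval $[c,c']$ around $t_0$ with no other crossing. We use a stationary phase calculation of the kind introduced by Born and Fock [19]. Label the eigencurves so that $\tilde\lambda_j=\lambda_j$ before $t_0$. After $t_0$, the labels $k$ and $k+1$ are exchanged. Normalize $q_j^Hq_j'=0$, and put $Q=[q_1,\dots,q_N]$ and $\varphi=\operatorname{diag}\int_{t_0}^t\tilde\lambda_j$. Define $W$ by
$$U_{i\xi}(t,c)=Q(t)e^{i\xi\varphi(t)}\,W(t)\,e^{-i\xi\varphi(c)}Q(c)^H .$$
Then $W(c)=\mathrm{Id}$ and $W'=\Omega W$, where $\Omega_{lj}=-q_l^Hq_j'\,e^{i\xi(\varphi_j-\varphi_l)}$.

Let $\Xi(t)=\int_c^t\Omega$, and let $\xi\to+\infty$. Van der Corput's lemma gives $\Xi=O(\xi^{-1/2})$ uniformly in $t$. By stationary phase, $\xi^{1/2}\Xi(t)$ tends to $0$ for $t<t_0$, and to a constant matrix $C$ for $t>t_0$. The crossing is coupled, so $C_{k+1,k}\ne0$.

Integration by parts gives
$$W(t)=\mathrm{Id}+\Xi(t)W(t)-\int_c^t\Xi\,\Omega W .$$
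Since $W$ is unitary, $W=\mathrm{Id}+O(\xi^{-1/2})$ uniformly. By dominated convergence,
$$\xi^{1/2}\int_c^{c'}\Xi\,\Omega W=C\int_{t_0}^{c'}\Omega+o(1)=o(1).$$
Hence $W(c')=\mathrm{Id}+\xi^{-1/2}(C+o(1))$.

Take the minor of $Q(c')^HU_z(c',c)Q(c)$ with rows $1,\dots,k-1,k+1$ and columns $1,\dots,k$. Multiply it by $\exp(-z\int_c^{c'}\Lambda_k)$, and call the result $\hat u\in\mathcal R$. The phases cancel, so $\hat u$ is bounded on the imaginary axis and
$$\xi^{1/2}\hat u(i\xi)\to C_{k+1,k}.$$

Suppose that $[c,c']$ is not $k$-sharp. Then $\nu(\hat u)<0$. So there is a test function $\chi(x)=\int\psi(\eta)e^{i\eta x}d\eta$ with $\chi(0)=1$ and $\chi u=0$. This gives $\int\psi(\eta)\hat u(i\xi+i\eta)\,d\eta=0$ for all $\xi$. Multiply by $\xi^{1/2}$ and let $\xi\to+\infty$. Since $\psi$ decreases rapidly, we get $C_{k+1,k}=0$, a contradiction. ∎

### 3.3 Arbitrary analytic crossings

*Proof of Theorem 3.2(1).* The multiplicities are constant on a short open interval on each side of $t_0$, so Theorem 3.1(1) applies to each side. This settles the case of an endpoint.

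For interior $t_0$, Corollary 2.5 gives unimodular matrices $F_+$ and $F_-$ such that
$$U(t,t_0)F_\pm e^{-zL^\pm(t)}$$
is unimodular on the right and on the left of $t_0$, respectively. Here $L^\pm(t)\to0$ as $t\to t_0$. After reversing the columns of $F_-$, the diagonal entries of both $L^\pm(t)$ are in nonincreasing order.

We may replace $F_\pm$ by $F_\pm B$ whenever $e^{zL^\pm}Be^{-zL^\pm}$ is unimodular. This holds for every lower triangular unimodular $B$. It also holds for $B=\mathrm{Id}+E$ with $\nu(E)<0$, provided $t$ is close enough to $t_0$.

The Bruhat decomposition over the residue field gives
$$\overline{F_+^{-1}F_-}=\overline B_+\,\Pi\,\overline B_-^{\,-1},$$
with $\overline B_\pm$ invertible lower triangular and $\Pi$ a permutation matrix. Lift $\overline B_\pm$ to lower triangular unimodular matrices. Then
$$F_0:=F_-B_-=F_+B_+(\mathrm{Id}+E)\Pi,\qquad \nu(E)<0 .$$
This $F_0$ satisfies the condition of Corollary 2.5 on both sides of $t_0$. ∎

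*Proof of Theorem 3.2(2).* Let $B$ be the traceless part of $A$, which we may assume is not identically zero. Let $U^0$ be its time-ordered exponential, and put $\gamma(t)=\int_a^tB$. This is an analytic curve in a real space of dimension three.

The exponents of $U^0(t,s)$ are $\pm d(s,t)$, where $d(s,t)=\nu(U^0(t,s))$. Up to a constant factor, $d$ is the distance between the points $U^0(a,s)$ and $U^0(a,t)$ in the real tree of $\mathrm{SL}_2(\mathcal K)$ [20]. Between consecutive zeros of $B$, Theorem 3.1(1) gives $d(s,t)=\int_s^t\|B\|$. The image of $I$ is therefore a finite tree $T$.

If $d(s,t)=0$, then $U^0_z(t,s)$ is bounded on the right half-plane. It is bounded on the left one too, because $U^0_{-\bar z}=(U^0_z)^{-H}$ and $\det U^0_z=1$. So it equals $\mathrm{Id}$, and its derivative at $z=0$ gives $\gamma(t)=\gamma(s)$. Thus $\gamma$ is a function on $T$.

Fix $p\in T$, and let $t_1<\dots<t_r$ be its preimages. Each side of each $t_i$ determines a direction of $T$ at $p$, and every direction arises this way. Each side also determines a germ of arc of $\gamma$. Two sides give the same direction exactly when they give the same arc. Indeed, $\gamma$ is a function on $T$, and conversely $U^0$ depends only on the arc traced.

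On $(t_i,t_{i+1})$ the path stays in one component of $T\setminus\{p\}$. So it leaves $p$ and returns to it along the same arc. The complexifications of $\gamma$ at $t_i$ and $t_{i+1}$ have as images irreducible curve germs that share an arc, so these germs coincide. All the arcs at $p$ therefore lie in one irreducible germ.

The real points of this germ form at most two arcs, since conjugation lifts to an antiholomorphic involution of its Puiseux disc. Hence $T$ has at most two directions at each point, and it is a segment.

Let $t_-,t_+$ be times mapped to its ends. Then $d(t_-,t)+d(t,t_+)=d(t_-,t_+)$ for every $t\in I$. Apply Lemma 2.6 to $X=U^0(t,t_-)$ and $Y=U^0(t_+,t)$, and conclude by Corollary 2.5. ∎

## 4 The ∗-Gauss Quadrature

### 4.1 Diagonalizing smooth kernels

We now work in the ring $\mathrm D(I)$ of [1]. Its elements are sums of a differential operator with smooth coefficients and an element of $\mathrm{Sm}_\Theta$, the class of kernels $\tilde f(t,s)\Theta$ with $\tilde f$ smooth. We write $\partial=\delta'=\Theta^{*-1}$, and identify a function $f_0(t)$ with $f_0(t)\delta$.

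Let $\mathcal D_0$ consist of the elements $f=f_0+K$ with $f_0$ smooth and $K\in\mathrm{Sm}_\Theta$. We call $f_0$ the *symbol* of $f$. A matrix over $\mathcal D_0$ with pointwise invertible symbol is invertible over $\mathcal D_0$, by the Neumann series.

Conjugation by $\partial$ preserves $\mathcal D_0$ and the symbols. Put $\mathcal D_m=\mathcal D_0*\partial^{*m}$ for $m\in\mathbb Z$, and give $f*\partial^{*m}$ the symbol of $f$. Then orders add and symbols multiply under the ∗-product. In particular $\mathcal D_{-1}=\mathrm{Sm}_\Theta$, where the symbol is the value on the diagonal $s=t$.

The ∗-Lanczos coefficients depend on two times, so we need a diagonalization for such kernels. The proof follows the method of [6–8].

**Theorem 4.1.** *Let $\mathsf T\in\mathrm{Sm}_\Theta^{n\times n}$ have a symbol with eigenvalues $\theta_1(t)>\dots>\theta_n(t)>0$ for all $t\in I$. Then there is a matrix $\mathsf S$, invertible over $\mathcal D_0$, such that*
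$$\mathsf T=\mathsf S*\operatorname{diag}(\theta_j\Theta)*\mathsf S^{*-1}.$$

*Proof.* Let $\theta=\operatorname{diag}(\theta_j)$, and let $Q(t)$ be a smooth matrix of eigenvectors of the symbol. Then
$$Q^{-1}*\mathsf T^{*-1}*Q=\theta^{-1}*(\partial+C+K),$$
with $C(t)$ smooth and $K\in\mathrm{Sm}_\Theta^{n\times n}$. Multiplying the $j$th column of $Q$ by $\exp(-\int C_{jj})$, we may assume $C_{jj}=0$.

It suffices to find $Y\in\mathrm{Sm}_\Theta^{n\times n}$ with
$$\theta^{-1}*(\partial+C+K)*(\mathrm{Id}+Y*\theta)=(\mathrm{Id}+Y*\theta)*\theta^{-1}*\partial,$$
for then $\mathsf S=Q*(\theta^{-1}+Y)$ works. Comparing the coefficients of $\delta$ and of $\Theta$ gives
$$(\theta_i-\theta_j)(t)\,Y_{ij}(t,t)=C_{ij}(t),\tag{4.1}$$
$$\partial_tY_{ij}+\frac{\theta_i(t)}{\theta_j(s)}\,\partial_sY_{ij}=-\frac{K_{ij}}{\theta_j(s)}-(CY+K*Y)_{ij}.\tag{4.2}$$

Extend the $\theta_i$ smoothly to $\mathbb R$, keeping them positive and distinct, and constant near $\pm\infty$. Extend $C$ and $K$ with compact support, keeping $C_{jj}=0$. Fix $j$, and put $y=\int_s^t\theta_j$ and $u_i(t,y)=Y_{ij}(t,s)$. The left side of (4.2) becomes
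$$\partial_tu_i+(\theta_j-\theta_i)(t)\,\partial_yu_i .$$

We solve on the strip $\mathbb R\times[0,\int_I\theta_j]$. For $i\ne j$, integrate along the characteristics from $y=0$, where (4.1) gives the data. For $i=j$, condition (4.1) is empty, and we integrate in $t$ from $-\infty$. The right side of (4.2) vanishes for large $|t|$, so this integral runs over a bounded range. We obtain
$$u=u^0+\mathcal Nu+\mathcal Wu,$$
where $u^0$ is smooth with bounded derivatives. The only nonzero component of $\mathcal Nu$ is $(\mathcal Nu)_j=-\int_{-\infty}^t(Cu)_j$. Since $C_{jj}=0$, we have $\mathcal N^2=0$.

Each term of $\mathcal W$ contains a factor of the form
$$u\longmapsto\int_0^yk(t,y-y')\,u\big(\tau(t,y-y'),y'\big)\,dy',\tag{4.3}$$
coming from a characteristic or from $K*Y$. Here $k$, its derivatives, and the derivatives of $\tau$ are bounded.

For $m\ge0$ and $\gamma\ge1$, use the norm
$$\|u\|_{m,\gamma}=\max_{|p|\le m}\ \sup\ \gamma^{-|p|}e^{-\gamma y}\,|\partial^pu| .$$
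A derivative of order $|p|$ of (4.3) consists of integrals of derivatives of order at most $|p|$, and of boundary terms with derivatives of order at most $|p|-1$. So (4.3) has norm $O(1/\gamma)$. Multiplications, and integration over a bounded range of $t$, have norm $O(1)$.

Therefore $\|(\mathcal N+\mathcal W)^2\|_{m,\gamma}=O(1/\gamma)$. For each $m$ we can take $\gamma$ large, so the series $\sum_r(\mathcal N+\mathcal W)^ru^0$ converges in every $C^m$. Its sum is a smooth solution. ∎

For $\mathsf T=\mathsf A$, this gives an invertible diagonalization when $A$ is smooth with simple eigenvalues.

### 4.2 From continued fractions to partial fractions

Started with a unit vector $v$ on both sides, the ∗-Lanczos algorithm produces a tridiagonal matrix $\mathsf T_n$, with diagonal $\alpha_j$, subdiagonal $\beta_j$ and superdiagonal $\delta$. Its recurrences are those of the non-Hermitian Lanczos algorithm, with ∗-products in place of ordinary products. The matching moment property [1] states that, barring breakdown,
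$$v^H\mathsf A^{*m}v=(\mathsf T_n^{*m})_{11},\qquad m=0,\dots,2n-1.\tag{4.4}$$
As in [1], a ∗-polynomial is $p(x)=\sum_mx^{*m}*\gamma_m$ with $\gamma_m\in\mathrm D(I)$.

**Theorem 4.2 (∗-Gauss quadrature).** *Let $A$ be smooth and Hermitian and satisfy (1.5). Suppose that $v,A(t)v,\dots,A(t)^{n-1}v$ are independent for every $t$, and let $\theta_j(t)$ be the corresponding Ritz values of $A(t)$. Then there are invertible elements $\omega_j,r_j$ of $\mathcal D_0$ such that the nodes $x_j=r_j^{*-1}*\theta_j\Theta*r_j$ satisfy*
$$v^Hp(\mathsf A)v=\sum_{j=1}^n\omega_j*p(x_j)\qquad\text{whenever }\deg p\le2n-1.\tag{4.5}$$
*For every $z\in\mathbb C$,*
$$R_*(z\mathsf T_n)_{11}=\sum_{j=1}^n\omega_j*r_j^{*-1}*\Big(\delta+z\theta_j(t)e^{z\int_s^t\theta_j}\Theta\Big)*r_j.\tag{4.6}$$

*Conversely, take any $n$-node rule (4.5) with weights in $\mathcal D_0$ and nodes in $\mathrm{Sm}_\Theta$. The symbols of its nodes are the $\theta_j$, and its value on $x^{*m}$ is $(\mathsf T_n^{*m})_{11}$ for every $m\ge0$.*

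*Proof.* By induction in the recurrences, the $j$th right and left Lanczos vectors have entries in $\mathcal D_j$ and $\mathcal D_{-j}$, while $\alpha_j\in\mathcal D_{-1}$ and $\beta_j\in\mathcal D_{-2}$. Their symbols obey the ordinary recurrences for $A(t)$ and $v$. For $j<n$ the symbol of $\beta_j$ is thus positive, so $\beta_j$ is invertible and the induction continues. This recovers the regularity result of [2] in the present setting.

Let $\mathsf D=\operatorname{diag}(\delta,\partial,\dots,\partial^{*(n-1)})$. The matrix $\mathsf T=\mathsf D*\mathsf T_n*\mathsf D^{*-1}$ has entries in $\mathrm{Sm}_\Theta$, and its symbol is diagonally similar to the Jacobi matrix of $A(t)$ and $v$. Theorem 4.1 gives, for all $m$,
$$(\mathsf T_n^{*m})_{11}=(\mathsf T^{*m})_{11}=\sum_j\mathsf S_{1j}*(\theta_j\Theta)^{*m}*(\mathsf S^{*-1})_{j1}.$$
Put $r_j=(\mathsf S^{*-1})_{j1}$ and $\omega_j=\mathsf S_{1j}*r_j$. The symbol of $\omega_j$ is the positive weight $w_j(t)$ of (1.7), so $\omega_j$ and $r_j$ are invertible. Now (4.5) follows from (4.4), and (4.6) follows from (1.4).

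For the converse, apply (4.5) to monomials and take symbols. At each time we get an $n$-node rule exact to degree $2n-1$, which must be the Gauss rule (1.7). So the symbols of the nodes are the $\theta_j$.

The Vandermonde matrix $(x_j^{*i})_{j,i}$, multiplied on the right by $\mathsf D$, then has an invertible symbol. Hence there are $\gamma_i\in\mathrm D(I)$ with $x_j^{*n}=\sum_{i<n}x_j^{*i}*\gamma_i$ for all $j$. The values $m_k=\sum_j\omega_j*x_j^{*k}$ therefore satisfy
$$m_{k+n}=\sum_{i<n}m_{k+i}*\gamma_i,\qquad k\ge0.\tag{4.7}$$
For $k<n$ these equations involve only ∗-moments of $\mathsf A$. They determine the $\gamma_i$, because the symbol of $\mathsf D*(m_{k+i})_{k,i<n}*\mathsf D$ is the Gram matrix of $v,\dots,A(t)^{n-1}v$. So (4.7) determines every $m_k$, and the rule has the same values as the one constructed above. ∎

Equations (4.7) for $k<n$ also say that the nodes are roots of the monic orthogonal ∗-polynomial of degree $n$.

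**Remark 4.3.** The ∗-Lanczos approximation of $v^HU_zv$ is $\Theta*R_*(z\mathsf T_n)_{11}$. By (4.6), it is a sum of $n$ exponentials $e^{z\int_s^t\theta_j}\Theta$, each multiplied on both sides by elements of $\mathcal D_0$ that do not depend on $z$. For fixed $n$, it is therefore bounded uniformly over all imaginary couplings.

## 5 Examples

**Example 5.1 (Rotating eigenvectors).** Let $R(t)$ be the plane rotation by the angle $t$, and let $A(t)=R(t)\theta R(t)^T$ with $\theta=\operatorname{diag}(2,1)$. In Theorem 4.1 we may take $Q=R\theta$. Then $K=0$ and $C_{21}=-C_{12}=1$.

Put $\eta=2(t-s)$ and $\zeta=2s-t$. For the first column, (4.1) and (4.2) become
$$\partial_\zeta u_1=u_2,\qquad \partial_\eta u_2=-u_1,\qquad u_2|_{\eta=0}=-1.$$
They are solved by $u_2=-E$ and $u_1=\partial_\eta E$, where $E=J_0(2\sqrt{\eta\zeta})$ and $J_0$ is the Bessel function. Hence
$$q=R(t)\begin{pmatrix}\delta+2\,\partial_\eta E\;\Theta\\-E\,\Theta\end{pmatrix}\qquad\text{satisfies}\qquad\mathsf A*q=q*2\Theta .$$

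**Example 5.2 (A crossing).** On $[-1,1]$, for real $|\epsilon|\le1$, let
$$A(t)=\begin{pmatrix}2+t&\epsilon t^2\\\epsilon t^2&2-t\end{pmatrix}.$$
Its analytic eigencurves are $2\pm t\sqrt{1+\epsilon^2t^2}$. For $\epsilon=0$ the system is already diagonal, with ∗-eigenvalues $2\pm t$.

For $\epsilon\ne0$, the eigenvectors turn through the angle $\frac12\arctan(\epsilon t)$, so $t=0$ is a coupled crossing. By Theorems 3.1 and 2.2, a ∗-basis exists, and every ∗-basis has the ∗-eigenvalues
$$2\pm|t|\sqrt{1+\epsilon^2t^2}.$$
However small the coupling, they follow the ordered eigenvalues and have a corner.

Consequently, no $\mathsf V$ invertible over $\mathrm D(I)$ satisfies (1.3) with smooth positive $\mu_j$. Otherwise $\mathsf V*\mathsf M^{*r}$ would be a kernel for large $r$, still invertible over $\mathrm D(J)$ for every $J$. Its range and that of its adjoint would contain all test functions on $J$. It would thus be a ∗-basis with smooth ∗-eigenvalues.

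**Example 5.3 (A smooth matrix without a ∗-basis).** Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Take a real test function $\psi$ on $(0,1)$ with $|\psi'|\le1$ and $p=\psi(1/2)>0$. On $[0,3]$ define
$$A(t)=2\,\mathrm{Id}+\psi'(t-r+1)\,\sigma_r,\qquad r-1\le t\le r,\quad r=1,2,3.$$
Then $U(r-\tfrac12,0)=e^{(2r-1)z}e^{zp\sigma_r}$.

Suppose that $\mathsf A$ has a ∗-basis. By Corollary 2.5, for each $r$ one column $f$ of the unimodular matrix $F(0)$ satisfies $\nu(e^{zp\sigma_r}f)=-p$. Its nonzero reduction $\overline f$ then lies in the eigenline of $\sigma_r$ for the eigenvalue $-1$. These three lines are distinct, while $F(0)$ has two columns. This is a contradiction.

Repeating the pattern on intervals accumulating at a point, with rapidly decreasing amplitudes, gives a smooth matrix with no ∗-basis near that point. So analyticity cannot be replaced by smoothness in either part of Theorem 3.2.

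## 6 Outlook: Computation and open cases

The ∗-eigenvectors of Section 2 are built from $U$ itself, so those results are structural and do not give a faster solver. The iteration in Theorem 4.1 uses neither $U$ nor $z$. One run of it serves all couplings, but we have not studied its discretization. Theorem 4.2 concerns a fixed $n$ and makes no claim about convergence as $n$ grows.

We do not know whether every analytic positive definite matrix of size $N\ge3$ is ∗-diagonalizable on its whole interval. We have proved this locally in general, and globally when the crossings are coupled.

## 7 Conclusion

For bounded, uniformly positive definite systems, the ∗-eigenvalues are the speeds of the fronts of $\partial_th+A(t)\partial_xh=0$, and complete systems of ∗-eigenvectors always exist. The growth of the ∗-moments decides whether the ordered eigenvalues come from a ∗-basis. This criterion covers matrices without derivatives and matrices with coupled crossings, which lie outside the hypotheses of the classical transformation operators. For smooth matrices without breakdown, the ∗-Lanczos continued fraction is a Gauss rule, and it splits into partial fractions governed by the instantaneous Ritz values.
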